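\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rmk}{Remark}
\newdefinition{example}{Example}
\newdefinition{definition}{Definition}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{A direct proof of the infinity norm bounds with a parameter for the inverse of Nekrasov matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a Nekrasov matrix $A$ of order $n\geq 2$, Li, Pei, Gao and Li (2014) obtained two upper bounds for $\|A^{-1}\|_\infty$ which depend on a parameter $\mu>\sum_{j\neq1}|a_{1j}|/|a_{11}|$. We prove both, for every such $\mu$, by one induction on the rows of $A$. The proof needs only the triangle inequality and shows at the same time that $A$ is nonsingular. A single scalar lemma then gives the optimal values of $\mu$.
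\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $A=[a_{ij}]\in \mathbb{C}^{n,n}$, where $n\geq2$ throughout, and put $N=\{1,\ldots,n\}$ and $r_i(A)=\sum_{j\neq i}|a_{ij}|$. The comparison matrix $\langle A\rangle$ has the entries $|a_{ii}|$ on the diagonal and $-|a_{ij}|$ off it. If $\langle A\rangle$ has a nonnegative inverse, then $A$ is an $H$-matrix. Estimates of $\|A^{-1}\|_\infty$ for such matrices enter the convergence analysis of splitting methods. The classical estimate concerns strictly diagonally dominant (SDD) matrices, that is, those with $|a_{ii}|>r_i(A)$ for all $i\in N$. For them, Varah \cite{Va} showed that
\[ \|A^{-1}\|_\infty\leq \max_{i\in N}\frac{1}{|a_{ii}|-r_i(A)}. \]
Cvetkovi\'c et al.\ \cite{Cv} treated the following larger class.

\begin{definition}
For $A=[a_{ij}]\in\mathbb{C}^{n,n}$ with nonzero diagonal entries, define successively for $i=1,\ldots,n$
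\[ h_i=\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}h_j+\sum_{j>i}|a_{ij}|,
\qquad z_i=1+\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}z_j. \]
Empty sums are zero, so $h_1=r_1(A)$ and $z_1=1$. We say that $A$ is a Nekrasov matrix if $|a_{ii}|>h_i$ for all $i\in N$.
\end{definition}

\begin{thm}\emph{\cite[Theorem 2]{Cv}}\label{th:Cv}
Every Nekrasov matrix $A\in\mathbb{C}^{n,n}$ satisfies
\begin{equation}\label{c1}
\|A^{-1}\|_\infty\leq\frac{\max\limits_{i\in N}\frac{z_i}{|a_{ii}|}}{1-\max\limits_{i\in N}\frac{h_i}{|a_{ii}|}}
\end{equation}
and
\begin{equation}\label{c2}
\|A^{-1}\|_\infty\leq\frac{\max\limits_{i\in N}z_i}{\min\limits_{i\in N}(|a_{ii}|-h_i)}.
\end{equation}
\end{thm}

For the same matrices, Kolotilina \cite{Ko} sharpened both estimates to
\begin{equation}\label{c3}
\|A^{-1}\|_\infty\leq\max_{i\in N}\frac{z_i}{|a_{ii}|-h_i}.
\end{equation}
Li, Pei, Gao and Li \cite{Li} improved Theorem \ref{th:Cv} in another direction, by giving the first index a weight $\mu$. Their main result, stated next, can be sharper than (\ref{c3}); see Example \ref{ex1}.

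\begin{thm}\emph{\cite[Theorem 7]{Li}}\label{th:Li}
If $A\in\mathbb{C}^{n,n}$ is a Nekrasov matrix and $\mu>\frac{r_1(A)}{|a_{11}|}$, then
\begin{equation}\label{m1}
\|A^{-1}\|_\infty\leq\max\{\mu,1\}\,\max_{i\in N}\frac{z_i}{|a_{ii}|}\,
\max\left\{\frac{1}{\mu-\frac{h_1}{|a_{11}|}},\ \frac{1}{1-\max\limits_{i\neq1}\frac{h_i}{|a_{ii}|}}\right\}
\end{equation}
and
\begin{equation}\label{m2}
\|A^{-1}\|_\infty\leq\frac{\max\{\mu,1\}\,\max\limits_{i\in N}z_i}
{\min\left\{\mu|a_{11}|-h_1,\ \min\limits_{i\neq1}(|a_{ii}|-h_i)\right\}}.
\end{equation}
\end{thm}

The proof in \cite{Li} follows the method of \cite{Cv}. It first passes from $A$ to $\langle A\rangle$, using the facts that Nekrasov matrices are $H$-matrices and that $H$-matrices satisfy $|A^{-1}|\leq\langle A\rangle^{-1}$. With the help of results of Robert \cite{Ro} and Szulc \cite{Sz}, it then writes $\langle A\rangle$ as the product of a triangular, an SDD and a diagonal matrix. The three inverses are estimated separately, the second by Varah's bound, and each of (\ref{m1}) and (\ref{m2}) has its own factorization. Among related works, Gao, Li and Li \cite{Ga} introduced the parameter into (\ref{c3}), and Orera and Pe\~na \cite{Or} obtained other bounds by scaling $A$ into an SDD matrix.

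In this paper, we prove Theorem \ref{th:Li} from the definitions, with no factorization and none of the results just quoted. The tools are classical. The ratios $h_i/|a_{ii}|$ are the numbers in Sassenfeld's convergence criterion for the Gauss--Seidel method \cite{Sa} (see also \cite{Wi}). Our induction is the one in the usual proof of that criterion, with a term for $\|Ax\|_\infty$ carried along. Looking at a largest weighted component of $x$ is the standard argument for diagonal dominance (cf.\ \cite{Va,Vg}), and the weights are those of \cite{Li}. Our contribution is the observation that these two steps already give the whole theorem; we claim no new bound. Section 2 contains the complete proof, Section 3 recovers the optimal values of $\mu$, and Section 4 compares the bounds numerically.

\section{A direct proof of the bounds for the inverse of Nekrasov matrices}

We begin with a lemma in which $z_i$ and $h_i$ appear as the two coefficients of one estimate.

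\begin{lem}\label{le:row}
Let $A=[a_{ij}]\in\mathbb{C}^{n,n}$ have nonzero diagonal entries, let $x\in\mathbb{C}^n$, and let $t\geq\max\limits_{j\neq1}|x_j|$. Then
\begin{equation}\label{row}
|a_{ii}||x_i|\leq z_i\|Ax\|_\infty+h_it,\qquad i\in N.
\end{equation}
\end{lem}

\begin{proof}
Put $s=\|Ax\|_\infty$. Fix $i\in N$ and suppose that (\ref{row}) holds for all smaller indices, which is no assumption when $i=1$. Every $j>i$ differs from $1$, and so has $|x_j|\leq t$. Since $a_{ii}x_i=(Ax)_i-\sum_{j\neq i}a_{ij}x_j$, we get
\[ |a_{ii}||x_i|\leq s+\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}(z_js+h_jt)+\sum_{j>i}|a_{ij}|\,t=z_is+h_it. \qedhere\]
\end{proof}

We now prove Theorem \ref{th:Li}. The argument gives a slightly sharper inequality on the way, which to our knowledge is due to Gao, Li and Li \cite{Ga}.

\begin{thm}\label{th:main}
Let $A\in\mathbb{C}^{n,n}$ be a Nekrasov matrix, let $\mu>\frac{r_1(A)}{|a_{11}|}$, and put $w_1=\mu$, $w_2=\cdots=w_n=1$. Then $A$ is nonsingular,
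\begin{equation}\label{m3}
\|A^{-1}\|_\infty\leq\max\{\mu,1\}\,\max_{i\in N}\frac{z_i}{w_i|a_{ii}|-h_i},
\end{equation}
and the bounds (\ref{m1}) and (\ref{m2}) hold.
\end{thm}

\begin{proof}
By the hypotheses, $w_i|a_{ii}|-h_i>0$ for all $i\in N$. Given $x\in\mathbb{C}^n$, let $t=\max_{i\in N}|x_i|/w_i$ and choose $k$ with $|x_k|=w_kt$. As $w_j=1$ for $j\neq1$, Lemma \ref{le:row} applies. For $i=k$ it reads $(w_k|a_{kk}|-h_k)\,t\leq z_k\|Ax\|_\infty$. Hence
\[ \|x\|_\infty\leq\max\{\mu,1\}\,t\leq\max\{\mu,1\}\,\frac{z_k}{w_k|a_{kk}|-h_k}\,\|Ax\|_\infty. \]
Since $x$ is arbitrary, $A$ is nonsingular and (\ref{m3}) holds. Finally, in
\[ \frac{z_i/|a_{ii}|}{w_i-h_i/|a_{ii}|}=\frac{z_i}{w_i|a_{ii}|-h_i}, \]
replace each numerator by its maximum and each denominator by its minimum over $i\in N$. The left fraction turns (\ref{m3}) into (\ref{m1}), and the right one turns it into (\ref{m2}).
\end{proof}

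The value $\mu=1$ is always allowed. For it, (\ref{m1}), (\ref{m2}) and (\ref{m3}) become (\ref{c1}), (\ref{c2}) and (\ref{c3}), so these three bounds have been proved as well.

\begin{example}\label{ex1}
Take
\[ A=\begin{bmatrix}2&-1\\0&2\end{bmatrix},\qquad A^{-1}=\begin{bmatrix}1/2&1/4\\0&1/2\end{bmatrix}. \]
Here $h_1=1$, $h_2=0$ and $z_1=z_2=1$, so (\ref{c1}), (\ref{c2}) and (\ref{c3}) all give $1$. With $\mu=3/2$, both (\ref{m1}) and (\ref{m2}) give the exact value $3/4$.
\end{example}

\begin{rmk}
The first weight is free because Lemma \ref{le:row} does not require $|x_1|\leq t$: no entry of the first column lies above the diagonal. In \cite{Li} the same fact appears as the zeros in the first column of the SDD factor. Example \ref{ex1} shows that this freedom can lower the bounds, and the next section says exactly when it does.
\end{rmk}

\section{The optimal value of $\mu$}

The optimal values of $\mu$ for (\ref{m1}) and (\ref{m2}) were found separately in \cite[Section 3]{Li}; for (\ref{m3}), see \cite{Ga}. All three come from one function of one variable.

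\begin{lem}\label{le:phi}
For $0\leq p<1$ and $c>0$, let
\[ \varphi(\mu)=\frac{\max\{\mu,1\}}{\min\{\mu-p,\,c\}},\qquad \mu>p. \]
Then $\varphi$ attains its minimum, $\max\{p+c,1\}/c$, at $\mu=p+c$. Moreover, $\varphi(\mu)<\varphi(1)$ if and only if $p>0$ and $1<\mu<\frac{c}{1-p}$.
\end{lem}

\begin{proof}
On $(p,p+c]$, the function $\varphi(\mu)=\max\{\frac{\mu}{\mu-p},\frac{1}{\mu-p}\}$ is nonincreasing. On $[p+c,\infty)$, the function $\varphi(\mu)=\max\{\mu,1\}/c$ is nondecreasing. This gives the minimum.

For $p<\mu\leq1$ we have $\varphi(\mu)=1/\min\{\mu-p,c\}\geq\varphi(1)$. For $\mu>1$,
\[ \varphi(\mu)=\max\left\{\frac{\mu}{\mu-p},\frac{\mu}{c}\right\}>\frac1c,
\qquad \varphi(1)=\max\left\{\frac{1}{1-p},\frac1c\right\}. \]
Thus $\varphi(\mu)<\varphi(1)$ exactly when $\frac{\mu}{\mu-p}<\frac1{1-p}$ and $\frac{\mu}{c}<\frac1{1-p}$. The first inequality means $p>0$, and the second means $\mu<\frac{c}{1-p}$.
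\end{proof}

\begin{thm}\label{th:opt}
For a Nekrasov matrix $A\in\mathbb{C}^{n,n}$, put
\[ p=\frac{h_1}{|a_{11}|},\qquad K=\max_{i\neq1}\frac{z_i}{|a_{ii}|-h_i}, \]
and attach numbers $\alpha$ and $c$ to each of the three bounds as follows:
\begin{align*}
\text{for (\ref{m1}):}\quad &\alpha=\max_{i\in N}\frac{z_i}{|a_{ii}|}, & c&=1-\max_{i\neq1}\frac{h_i}{|a_{ii}|};\\
\text{for (\ref{m2}):}\quad &\alpha=\frac{1}{|a_{11}|}\max_{i\in N}z_i, & c&=\frac{1}{|a_{11}|}\min_{i\neq1}(|a_{ii}|-h_i);\\
\text{for (\ref{m3}):}\quad &\alpha=\frac{1}{|a_{11}|}, & c&=\frac{1}{|a_{11}|K}.
\end{align*}
Then each bound attains its least value over $\mu>p$, namely $\alpha\max\{p+c,1\}/c$, at $\mu=p+c$. It is strictly smaller than its value at $\mu=1$ if and only if $h_1>0$ and $1<\mu<\frac{c}{1-p}$.
\end{thm}

\begin{proof}
In each case $0\leq p<1$, $c>0$, $\alpha>0$, and the bound equals $\alpha\varphi(\mu)$. Now apply Lemma \ref{le:phi}.
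\end{proof}

\begin{rmk}
(I) At its optimal $\mu$, the bound (\ref{m3}) for a Nekrasov matrix reads
\begin{equation}\label{best}
\|A^{-1}\|_\infty\leq\max\left\{K,\ \frac{1+h_1K}{|a_{11}|}\right\}.
\end{equation}
By the last step in the proof of Theorem \ref{th:main}, this value is at most each of the bounds (\ref{c1})--(\ref{m2}), whatever admissible $\mu$ is used in them.

(II) The condition $h_1>0$ is needed for a strict improvement, and should be added where one is asserted in \cite[Lemma 14 and Theorem 15]{Li}. Indeed, $A=\mathrm{diag}(1,2)$ satisfies their hypothesis $|a_{11}|-h_1<\min_{i\neq1}(|a_{ii}|-h_i)$, but (\ref{c2}) already gives the exact value $1$. Theorem \ref{th:Li} is not affected.
\end{rmk}

\section{Numerical examples}

\begin{example}
We use three of the Nekrasov matrices from \cite{Cv,Li}, under the names they have there:
\[ A_1=\begin{bmatrix}-7&1&-0.2&2\\7&88&2&-3\\2&0.5&13&-2\\0.5&3&1&6\end{bmatrix},\qquad
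A_4=\begin{bmatrix}5&1&0.2&2\\1&21&1&-3\\2&0.5&6.4&-2\\0.5&-1&1&9\end{bmatrix}, \]
\[ A_5=\begin{bmatrix}6&-3&-2\\-1&11&-8\\-7&-3&10\end{bmatrix}. \]
To four decimals, $K$ equals $0.2354$, $0.4747$ and $1.4138$, respectively. Table \ref{tab} lists the bounds, with the exact norms quoted from \cite{Cv}. The values which Theorem \ref{th:opt} gives for (\ref{m1}) and (\ref{m2}) agree with those in \cite{Li}. The bound (\ref{best}) improves on (\ref{c3}) for $A_1$ and $A_4$, where the maximum in (\ref{c3}) is attained only at $i=1$.
\end{example}

\begin{table}[htbp]
\centering
\begin{tabular}{lccc}\hline
Matrix & $A_1$ & $A_4$ & $A_5$\\\hline
Exact $\|A^{-1}\|_\infty$ & 0.1921 & 0.2707 & 1.1519\\\hline
Bound (\ref{c1}) & 0.3805 & 0.6200 & 1.4909\\
Bound (\ref{m1}), optimal $\mu$ & 0.3288 & 0.5270 & 1.4266\\\hline
Bound (\ref{c2}) & 0.5263 & 0.7937 & 2.4848\\
Bound (\ref{m2}), optimal $\mu$ & 0.4594 & 0.5895 & 1.5923\\\hline
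Bound (\ref{c3}) & 0.2632 & 0.5556 & 1.4138\\
Bound (\ref{best}) & 0.2505 & 0.5038 & 1.4138\\\hline
\end{tabular}
\caption{Each bound at $\mu=1$ and at its optimal $\mu$.}\label{tab}
\end{table}

\begin{thebibliography}{99}

\bibitem{Cv} L. Cvetkovi\'c, P.F. Dai, K. Doroslova\v{c}ki, Y.T. Li, Infinity norm bounds for the inverse of Nekrasov matrices, Appl. Math. Comput., 219 (2013), 5020--5024.

\bibitem{Ga} L. Gao, C.Q. Li, Y.T. Li, A new upper bound on the infinity norm of the inverse of Nekrasov matrices, J. Appl. Math., 2014 (2014).

\bibitem{Ko} L.Yu. Kolotilina, On bounding inverses to Nekrasov matrices in the infinity norm, Zap. Nauchn. Sem. POMI, 419 (2013), 111--120; English translation in J. Math. Sci., 199 (2014), 432--437.

\bibitem{Li} C.Q. Li, H. Pei, A. Gao, Y.T. Li, Improvements on the infinity norm bound for the inverse of Nekrasov matrices, arXiv:1408.5180 (2014). Statement numbers refer to this version.

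\bibitem{Or} H. Orera, J.M. Pe\~na, Infinity norm bounds for the inverse of Nekrasov matrices using scaling matrices, Appl. Math. Comput., 358 (2019), 119--127.

\bibitem{Ro} F. Robert, Blocs-H-matrices et convergence des m\'ethodes it\'eratives classiques par blocs, Linear Algebra Appl., 2 (1969), 223--265.

\bibitem{Sa} H. Sassenfeld, Ein hinreichendes Konvergenzkriterium und eine Fehlerabsch\"atzung f\"ur die Iteration in Einzelschritten bei linearen Gleichungen, Z. Angew. Math. Mech., 31 (1951), 92--94.

\bibitem{Sz} T. Szulc, Some remarks on a theorem of Gudkov, Linear Algebra Appl., 225 (1995), 221--235.

\bibitem{Va} J.M. Varah, A lower bound for the smallest singular value of a matrix, Linear Algebra Appl., 11 (1975), 3--5.

\bibitem{Vg} R.S. Varga, On diagonal dominance arguments for bounding $\|A^{-1}\|_\infty$, Linear Algebra Appl., 14 (1976), 211--217.

\bibitem{Wi} T.P. Wihler, A generalized Sassenfeld criterion and its relation to H-matrices, Electron. Trans. Numer. Anal., 58 (2023), 621--628.

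\end{thebibliography}

\end{document}
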